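\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Yc}{\tilde Y}

\title{The Staged Pandora's Box in Hindsight:\\ A Pathwise Proof of Index Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a staged Pandora's box, a searcher pays to move independent candidates along finite ladders
and keeps the best reading obtained at a collectable stage. Vu, Choi, Ravindran and Fu showed
that a reservation-index policy is optimal and that the optimal value is an expected maximum of
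covered call values. We give a short proof of the whole theorem. Each cost is replaced by a
nonnegative fee with the same conditional mean. Every index advance is then either free or a
move that a searcher who knew all future readings would make, so the index policy ties that
searcher on every sample path. The description of the index by single-arm stopping follows as
the one-arm case. The proof uses no Bellman equation, no optimal stopping theory and no
non-exposure condition. It needs only integrable readings and costs, and its slack gives the
exact loss of any policy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A searcher who pays for information must choose what to examine and when to quit. If candidates
are independent and one inspection reveals each of them, a single number per candidate settles
both choices: inspect in decreasing order of reservation value, and quit once no remaining
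reservation value beats the best result in hand \citep{weitzman1979}.

\citet{vu2026staged} study candidates that are examined in stages, may be paused and resumed,
and yield usable results only at designated stages. Their Theorem~1 shows that the same rule is
optimal, with an index defined by a single-arm stopping problem, and gives the optimal value.
Its proof has four parts: a measurable dynamic program for one arm, regularity of that
program's value in the outside option, an induction representing this value by covered calls,
and a Bellman verification for the pool.

We replace these four parts by one deterministic lemma. At an arm state $s$, let $c(s)$ be the
next cost, $s'$ the next state, and $\Yc$ the next reading if it can be kept and $-\infty$ if
not. Working backward, put
\[
w(s)=\max\{\Yc,z(s')\},\qquad f(s)=(w(s)-g(s))^+,\qquad z(s)=w(s)-f(s),
\]
with the number $g(s)$ chosen so that the \emph{fee} $f(s)$ has mean $c(s)$. Charging fees in
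place of costs changes no policy's value. A searcher who pays fees and sees the future can net
$z(s)$ from the arm, and so pursues an arm of largest $z$. Now $z\le g$, with equality whenever
the fee is positive. Hence \emph{an arm of largest $g$ either is free to advance or has the
largest $z$}. In both cases advancing it loses nothing, even in hindsight.

\subsection{Contributions}
\label{sec:contributions}
The theorem is due to \citet{vu2026staged}; what we offer is its proof. We give (i) a pathwise
lemma that yields the upper bound and its attainment together (Lemma~\ref{lem:hindsight});
(ii) the full theorem, with the stopping-time index identified at the end by taking a pool of
one arm (Theorem~\ref{thm:index}); and (iii) their loss decomposition, read off from the slack
in the lemma (Corollary~\ref{cor:loss}). Integrability replaces their boundedness assumption
at no extra length, so independent Gaussian arms are included. No outside result beyond basic
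measure theory is used.

\subsection{Related work}
\label{sec:related}

The closest proofs follow two routes. The dynamic-programming route of \citet{whittle1980}
first solves each arm against every outside option and then checks a formula in the joint
Bellman equation. It is taken by \citet[Appendix~A]{scully2025} and by \citet{vu2026staged}.
The recursion for $w$ and $z$ is the covered-call recursion of the latter paper, and our
one-step inequality is a pathwise form of the bound on its Bellman residual. Applying that
inequality before taking expectations, and before knowing what $g$ means, removes the Bellman
equation and all three single-arm results on which that proof rests (its Lemmas~1 and~3 and
Proposition~1).

The amortization route descends from \citet{weber1992} through \citet{dumitriu2003},
\citet{kleinberg2016} and \citet{gupta2019}. Our fees come from this line. For one stage the
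fee is the option payoff of \citet{kleinberg2016}, and for several it corresponds to the
water-filling cost share of \citet[Section~3.1]{chawla2024}. Defining indices by a backward
recursion follows \citet[Definition~4]{bowers2024}. These proofs treat rewards collected at
terminal states, and typically take three steps, stated separately in
\citet[Lemmas~1--3]{zhang2026}: bound a policy by the capped value of the arm it finally
selects, show that the bound is tight for the index policy, and show that this policy selects
the largest capped value. Tightness is a property of whole trajectories; in
\citet[Definition~5]{bowers2024} it is a non-exposure condition on the running minimum of each
arm's indices. Lemma~\ref{lem:hindsight} examines a single advance. It refers neither to past
indices nor to the arm finally selected, which is why intermediate collection adds no work.

Comparing a policy with a clairvoyant who pays a mean-zero penalty, here $f-c$, is the
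information-relaxation method of \citet{brown2010}; \citet{balseiro2019} apply it to
sequential search. Other short arguments include the induction of \citet{tsitsiklis1994} for
finite-state bandits and the pairwise-regret proof of \citet{choi2026} for one-stage boxes.
Index rules for lines on which every reward can be kept were obtained by
\citet{boodaghians2020} and \citet{yang2025}.

\paragraph{Organization.}
Section~\ref{sec:setting} recalls the model and the objects named in the theorem.
Section~\ref{sec:fees} contains the entire proof, and Section~\ref{sec:loss} derives the
losses. Section~\ref{sec:example} checks one instance by hand, and
Section~\ref{sec:conclusion} records the limits of the argument.

\section{The Staged Pandora's Box}
\label{sec:setting}

The model and notation are those of \citet{vu2026staged} under a per-arm planning law.

\paragraph{Arms, ladders and collectable stages.}
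There are $N$ arms. Arm $i$ has $T_i<\infty$ stages, of which a fixed set $\cK_i$ is
\emph{collectable}. Its \emph{own state} $s_i$ lists its stage and its readings so far, and
$\nu(s_i)$ counts the stages left; the arm is \emph{exhausted} if $\nu(s_i)=0$. Own states
carry their arm's label, so we omit the label on functions of them. An \emph{advance} from a
nonexhausted state $s$ costs $c(s)$, draws a real reading $Y$ from a kernel $P(dy\mid s)$ and
leads to the own state $s'$. No other arm is affected. Put $\Yc=Y$ if the new stage is
collectable and $\Yc=-\infty$ if not.

A state $S$ of the search records the history, including the own states, the cost $K$ paid so
far and the \emph{incumbent} $q$, which may be any real number. An advance replaces $q$ by
$\max\{q,\Yc\}$. Empty maxima and suprema equal $-\infty$, and $(-\infty)^+=0$.

\begin{assumption}[Standing assumptions]\label{assm:standing}
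The kernels and costs are Borel, and costs are strictly positive. From every own state $s$, the
sum of the remaining costs and absolute readings has a finite mean $B(s)$.
\end{assumption}

The bounded readings and costs of \citet[Assumption~1]{vu2026staged} satisfy this assumption.

\paragraph{Policies and values.}
A policy $\pi$ stops or advances a nonexhausted arm, measurably in the history and in
independent auxiliary randomness. From $S=S_0$ it advances arms $i_0,\ldots,i_{\tau-1}$,
visits states $S_b$ with incumbents $q_b$ and cumulative costs $K_b$, and stops at a time
$\tau\le\sum_iT_i$. Its value is $V_\pi(S)=\E[q_\tau-K_\tau]$, and $V^\star=\sup_\pi V_\pi$.
Stopping is optimal at $S$ if $V^\star(S)=q-K$. Advancing $i$ is optimal if $V^\star(S)$
equals $Q^\star(S,i)=\E[V^\star(S')]$, where $S'$ is the state after that advance.

\paragraph{Paths drawn in advance.}
Write $\E_s$ for expectation over an arm's remaining readings from $s$. At $S$, draw the
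remaining paths of all arms independently, with joint law $\mathsf P_S$, and let each advance
uncover one coordinate. Let $\cF_b$ be generated by the auxiliary randomness and the history up
to step $b$. Whether a policy makes a given sequence of advances depends only on that
randomness and on the coordinates the sequence uncovers. Hence, on $\{b\le\tau\}$,
\begin{equation}
\text{given $\cF_b$, the readings not yet uncovered have law $\mathsf P_{S_b}$.}
\label{eq:fresh}
\end{equation}

\paragraph{Indices and covered call values.}
A \emph{run} from a nonexhausted state $s$ is a stopping time $1\le\sigma\le\nu(s)$ of that
arm's readings. Let $M_\sigma$ be its largest collectable reading and $\kappa_\sigma$ its cost.
The \emph{index} $G$ and the \emph{covered call value} $Z$ are defined by
\begin{gather}
\Phi(s;r)=\sup_\sigma\E_s\bigl[(M_\sigma-r)^+-\kappa_\sigma\bigr],\qquad
G(s)=\sup\{r\in\mathbb R:\Phi(s;r)>0\},\label{eq:G}\\
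Z(s)=\min\bigl\{G(s),\max\{\Yc,Z(s')\}\bigr\},\label{eq:Z}
\end{gather}
with $G=Z=-\infty$ at exhausted states. We assume no property of these objects.

\section{Main Results}
\label{sec:main}

\subsection{Fee recursion and optimal policy}
\label{sec:fees}

\begin{definition}[Fees]\label{def:fees}
Define a number $g(s)$ and functions $z(s),f(s)$ of the arm's remaining path by recursion on
$\nu(s)$. If no collectable stage is left, put $g(s)=z(s)=-\infty$ and, unless the arm is
exhausted, $f(s)=c(s)$. Otherwise put $w(s)=\max\{\Yc,z(s')\}$, let $g(s)$ be the least
solution $r$ of $\E_s[(w(s)-r)^+]=c(s)$, and put
\[
f(s)=(w(s)-g(s))^+,\qquad z(s)=w(s)-f(s)=\min\{g(s),w(s)\}.
\]
\end{definition}

The recursion is well defined, with $\E_s|z(s)|\le B(s)$ whenever a collectable stage is left.
Indeed, $w(s)=Y$ if none is left at $s'$, and $|w(s)|\le|Y|+|z(s')|$ otherwise, so inductively
$\E_s|w(s)|\le B(s)-c(s)$. Thus $r\mapsto\E_s[(w(s)-r)^+]$ falls continuously from $+\infty$
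to $0$, the least solution exists, and $\E_s|z(s)|\le\E_s|w(s)|+c(s)\le B(s)$. Joint Borel
measurability in the state and path passes through the recursion, because $g(s)>r$ exactly
when $\E_s[(w(s)-r)^+]>c(s)$.

In both cases of the definition, every nonexhausted state satisfies
\begin{align}
&f(s)\ge0\quad\text{and}\quad\E_s[f(s)]=c(s),\tag{F1}\label{F1}\\
&\max\{\Yc,z(s')\}=z(s)+f(s),\tag{F2}\label{F2}\\
&z(s)\le g(s),\quad\text{with equality wherever }f(s)>0.\tag{F3}\label{F3}
\end{align}
A \emph{$g$-policy} stops if $\max_jg(s_j)\le q$ and otherwise advances an arm of largest $g$,
with ties resolved by any measurable rule. It is admissible because $g$, unlike $z$ and $f$,
depends only on readings already seen.

\begin{lemma}[Optimality in hindsight]\label{lem:hindsight}
Fix a state $S$ and the remaining paths of all arms, and let $X=\max\{q,\max_jz(s_j)\}$. Any
sequence of $\tau$ advances, with fees $f_0,\ldots,f_{\tau-1}$ and final incumbent $q_\tau$,
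satisfies
\[
q_\tau-\sum_{b<\tau}f_b\le X.
\]
Equality holds for the sequence chosen by a $g$-policy.
\end{lemma}
\begin{proof}
Let $X_b$ be the same maximum formed at $S_b$. Suppose that step $b$ advances arm $i$, and
write $z_j,g_j$ for the values at $S_b$. In the maximum, the advance replaces $z_i$ by
$\max\{\Yc,z(s_i')\}$, which is $z_i+f_b$ by \eqref{F2}. Since $f_b\ge0$,
\begin{equation}
X_{b+1}=\max\{X_b,\ z_i+f_b\}\le X_b+f_b,
\label{eq:step}
\end{equation}
with equality if $f_b=0$ or $z_i=X_b$. A $g$-policy always meets one of these conditions: if
$f_b>0$, then \eqref{F3} gives
\[
z_i=g_i=\max\{q_b,\max_jg_j\}\ge X_b\ge z_i.
\]
At the end $q_\tau\le X_\tau$. A $g$-policy has equality here too, since it stops only when
$z_j\le g_j\le q_\tau$ for all $j$. Adding these inequalities proves both claims.
\end{proof}

The lemma involves no probability. The theorem follows by averaging it.

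\begin{theorem}[Index optimality; {\citealp[Theorem~1]{vu2026staged}}]\label{thm:index}
Under Assumption~\ref{assm:standing}, every state $S$ satisfies
\[
V^\star(S)+K=\E\Bigl[\max\bigl\{q,\ \max_iZ(s_i)\bigr\}\Bigr],
\]
where the expectation is under the product law $\mathsf P_S$. Stopping is optimal exactly when
$\max_iG(s_i)\le q$. In the opposite case, every advance of an arm of largest index is optimal.
Any policy $\pi_{\rm IX}$ that follows these two rules has $V_{\pi_{\rm IX}}=V^\star$.
\end{theorem}
\begin{proof}
We prove the statement with $g,z$ in place of $G,Z$, and then show that they coincide.

\emph{1. Value and selection.}
The action at step $b$ is $\cF_b$-measurable. By \eqref{eq:fresh} and \eqref{F1}, the fee of an
advance made at that step has conditional mean equal to its cost. Summing over the boundedly
many steps and applying Lemma~\ref{lem:hindsight}, we get for every policy
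\begin{equation}
V_\pi(S)+K=\E\Bigl[q_\tau-\sum_{b<\tau}f_b\Bigr]\le\E[X],
\label{eq:average}
\end{equation}
with equality for every $g$-policy. So $V^\star(S)+K=\E[X]$, and $g$-policies are optimal from
every state. If $\max_jg(s_j)>q$, each arm of largest $g$ is the first choice of some
$g$-policy, so advancing it is optimal.

\emph{2. Stopping.}
Stopping is optimal exactly when $\E[X]=q$, that is, when $z(s_j)\le q$ almost surely for every
nonexhausted arm $j$. A fee has positive mean, so it is positive with positive probability. By
\eqref{F3}, therefore, $z(s_j)\le q$ almost surely if and only if $g(s_j)\le q$.

\emph{3. The index.}
Take the pool consisting of one arm in a nonexhausted state $s$, with incumbent
$r\in\mathbb R$. A run $\sigma$ is a policy for this pool, and its gain over stopping is
$\E_s[(M_\sigma-r)^+-\kappa_\sigma]$. If $g(s)\le r$, stopping is optimal by Step~2, so
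$\Phi(s;r)\le0$. If $g(s)>r$, the $g$-policy is a run, and by Steps~1 and~2 it is optimal while
stopping is not, so $\Phi(s;r)>0$. By \eqref{eq:G}, $G(s)=g(s)$. Then $z$ obeys the recursion
\eqref{eq:Z} with the same terminal value, and $Z=z$.
\end{proof}

Atoms, tied indices and dependence along an arm need no separate treatment. When
$\max_jG(s_j)=q$, an advance of an arm of largest index still gives equality in
\eqref{eq:step}, so it is optimal along with stopping.

\subsection{Exact losses as pathwise slack}
\label{sec:loss}

Keeping the slack in \eqref{eq:step} measures what any other action gives up. An advance loses
the smaller of its fee and the distance by which its arm trails in hindsight.

\begin{corollary}[Loss decomposition; {\citealp[Theorem~2]{vu2026staged}}]\label{cor:loss}
With expectations under $\mathsf P_S$, put $\Delta_{\rm stop}(S)=\E[X-q]$ and
$\Delta_i(S)=\E[\min\{f(s_i),X-Z(s_i)\}]$ for each nonexhausted arm $i$. Every policy satisfies
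\[
V^\star(S)-V_\pi(S)=\E\Bigl[\sum_{b<\tau}\Delta_{i_b}(S_b)+\Delta_{\rm stop}(S_\tau)\Bigr].
\]
In particular $V^\star(S)-Q^\star(S,i)=\Delta_i(S)$.
\end{corollary}
\begin{proof}
The slack in \eqref{eq:step} is $\min\{f_b,X_b-z_i\}$, and the slack at the stop is
$X_\tau-q_\tau$. These terms sum to $X-q_\tau+\sum_{b<\tau}f_b$, whose mean is
$V^\star(S)-V_\pi(S)$ by \eqref{eq:average}. Condition the term of step $b$ on $\cF_b$ and use
\eqref{eq:fresh}. For the last claim, advance $i$ and then follow $\pi_{\rm IX}$, which incurs
no further slack.
\end{proof}

To compare with the original form, let $O_i=\max\{q,\max_{j\ne i}Z(s_j)\}$. Wherever the fee
is positive, $X-Z(s_i)=(O_i-G(s_i))^+$. For an arm with no collectable stage left this is
$+\infty$, and $\Delta_i(S)=c(s_i)$.

\section{Verification on an Example}
\label{sec:example}

We trace the fees through Example~2 of \citet{vu2026staged}. All stages are collectable, each
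costs $1/10$, and $q=K=0$. Arm $A$ reads $0$ or $1$ with equal probability and then reads
$2/5$. Arm $B$ has a single reading, equally likely to be $0$ or $3/5$.

The second stage of $A$ has $g=3/10$ and fee $1/10$. Its first stage has $g=4/5$, and $B$ has
$g=2/5$. Each of these two advances has fee $1/5$ on its high reading and is free on its low
one. Table~\ref{tab:example} shows that the index policy nets $X$ on every path. Averaging
gives $\frac12\cdot\frac45+\frac14\cdot\frac25+\frac14\cdot\frac3{10}=\frac{23}{40}$, the
value reported there.

\begin{table}[htb]
\centering\small
\begin{tabular}{lcllccc}
\toprule
First readings & Probability & Advances & Fees & Kept & Net & $X$\\
\midrule
$A=1$ & $1/2$ & $A$ & $1/5$ & $1$ & $4/5$ & $4/5$\\
$A=0,\ B=3/5$ & $1/4$ & $A,B$ & $0,\ 1/5$ & $3/5$ & $2/5$ & $2/5$\\
$A=0,\ B=0$ & $1/4$ & $A,B,A$ & $0,\ 0,\ 1/10$ & $2/5$ & $3/10$ & $3/10$\\
\bottomrule
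\end{tabular}
\caption{The index policy under fees. Every advance of an arm whose reading is not kept is
free.}
\label{tab:example}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Once costs are billed as fees, the index policy is optimal on each sample path, because each of
its advances is free or is made on an arm that is best in hindsight. The value formula, the
selection and stopping rules, the meaning of the index and the action losses all follow from
that fact.

The argument needs finite ladders to start the recursion, and positive costs to solve for $g$
and to make stopping strictly suboptimal below it. Independence enters only through
\eqref{eq:fresh}. If one arm's readings predict another's, a policy may seek out advances whose
fees are likely to be small, and the equality in \eqref{eq:average} can fail. We make no claim
about the shared-law results of \citet{vu2026staged}, or about the unbounded depths and
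combinatorial constraints covered by some of the amortization proofs cited above.

\end{document}
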